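# On the Hardness of Balanced Stochastic Discrete Optimization Problems Under Non-Quadratic Regret Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least risk solutions of balanced stochastic discrete optimization problems (SDOPs), in which $k$ out of $n$ elements with independent, finitely supported costs are to be chosen. Under linear regret it is known that the costs may be replaced by their means. We determine how far this tractability extends. For every continuous nondecreasing regret function that is not a polynomial of degree at most two, we prove that the problem is strongly NP-hard and has no fully polynomial time approximation scheme (FPTAS) unless P = NP. This holds even for symmetric unimodal lattice distributions. The exception is necessary: under quadratic regret with rational coefficients the problem is NP-hard but has an FPTAS. For efficiently computable convex regret functions satisfying a doubling condition, we give a polynomial time approximation scheme (PTAS).

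*AMS Subject Classification:* 90C27, 90C15, 68Q17

*Key words:* stochastic discrete optimization, regret, risk, NP-hardness, approximation schemes

## 1 Introduction

When the costs in a discrete optimization problem (DOP) are random, a solution can be judged by how much more it costs than the solution that is best in hindsight. The expected value of a regret function of this excess is the risk of the solution. Under linear regret, a least risk solution is found by replacing all costs by their means (Ghosh and Das [6], Mandal, Ghosh and Das [13]). For general regret, Mandal et al. [13] reduced the search to exponentially many candidates. They then looked for simpler rules when the costs are independent and symmetric. They obtained partial results for balanced problems, where feasibility depends only on cardinality, and a complete solution when one chooses from disjoint pairs of a random and a fixed element.

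We ask for which regret functions any efficient method for balanced problems can exist. Our main result is that, unless P = NP, even an FPTAS is impossible for every regret function that is not linear or quadratic. No convexity, smoothness or computability is assumed. Two algorithms show where this lower bound stops. For example, take independent costs and the regret function $t^p$ or $(1+t)^p-1$, with rational $p\ge1$. If P ≠ NP, our results give the following classification.

| | exact, in polynomial time | FPTAS | PTAS |
|---|---|---|---|
| $p=1$ (see [13]) | yes | yes | yes |
| $p=2$ | no | yes | yes |
| every other $p$ | no | no | yes |

The hardness is not inherited from a simpler problem. The underlying DOP is solved by sorting, and its minmax regret version with interval costs is polynomial (Averbakh [1]). An exponential utility of the cost alone also reduces to a DOP (see Loui [12]), whereas exponential regret falls under our lower bound.

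The closest other work concerns objectives that depend only on the selected variables. Li and Deshpande [9] and Li and Yuan [10] gave approximation schemes for the expected utility of their sum. Eppstein and Lueker [2], Mehta et al. [14] and Liu [11] gave hardness results and approximation schemes for expected extreme values. Risk also involves the hindsight optimum, which depends on all the variables, and our reduction exploits this dependence. We know of no earlier complexity classification for least risk solutions.

Section 2 fixes the notation. Section 3 proves the lower bound, and Section 4 treats quadratic regret. Section 5 contains the PTAS, and Section 6 summarizes the results.

## 2 Preliminaries

We follow the terminology of [13]. We write $x^+=\max(x,0)$, $x^-=(-x)^+$ and $\Delta_t f(x)=f(x+t)-f(x)$, with $\Delta=\Delta_1$.

**Definition 1** A *balanced SDOP* consists of a ground set $G$ of $n$ elements, an integer $1\le k\le n$, and independent costs $X_e$, $e\in G$, with means $\mu_e$. Each distribution is given as a finite list of rational values and probabilities. The feasible solutions are the $k$-subsets $S$ of $G$. We put $z(S)=\sum_{e\in S}X_e$ and $Z^*=\min_S z(S)$.

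This is the balanced problem of [13] with a single feasible cardinality.

**Definition 2** A *regret function* is a continuous nondecreasing function $r$ on $[0,\infty)$ with $r(0)=0$. The *loss* of $S$ is $\rho_S=z(S)-Z^*$, and its *risk* is $R(S)=\mathbb E\,r(\rho_S)$. We denote a least risk solution by $S^*$.

**Definition 3** A finitely supported distribution is *symmetric unimodal* if its support is an arithmetic progression, and its probabilities are symmetric about the centre and do not increase away from it.

The regret function is fixed and is not part of the input. A PTAS finds $S$ with $R(S)\le(1+\epsilon)R(S^*)$ in polynomial time for each fixed $\epsilon>0$. An FPTAS does so in time polynomial also in $1/\epsilon$. NP-hardness refers to polynomial time Turing reductions.

Our starting point is the following result.

**Theorem 1** *Under linear regret, a least cost solution for the costs $\mu_e$ is a least risk solution.*

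**Proof:** See Theorem 2 of [13]. ∎

We also need an elementary identity. If $t$ is the $k$-th smallest of the numbers $x_e$, $e\in G$, then the $k$ smallest have sum $kt-\sum_e(t-x_e)^+$. Hence, for $|S|=k$,

$$\sum_{e\in S}x_e-\min_{|S'|=k}\sum_{e\in S'}x_e=\sum_{e\in S}(x_e-t)^++\sum_{e\notin S}(t-x_e)^+. \tag{1}$$

All further notation is local to its section.

## 3 A Lower Bound for Non-Quadratic Regret

**Theorem 2** *Let $r$ be a regret function that is not a polynomial of degree at most two. Then it is NP-hard to find a solution $S$ of a balanced SDOP with*

$$R(S)\le(1+n^{-300})R(S^*).$$

*This holds even if all costs are symmetric unimodal and all numerators and denominators in the input are bounded by a polynomial in $n$. In particular, the problem is strongly NP-hard, and it has no FPTAS unless P = NP.*

**Remark 1** The exponent 300 has not been optimized. The reduction maps MAX CUT on $k$ vertices to polynomially many instances with at most $5k+1$ elements. Thus an algorithm with running time $2^{o(n)}$ on these instances would solve MAX CUT in time $2^{o(k)}$, contrary to the Exponential Time Hypothesis [7].

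**Remark 2** Take profits $K-X_e$ for a large constant $K$, unit weights and capacity $k$. Theorem 2 then applies to the stochastic 0-1 knapsack problem used in the experiments of [13].

The idea of the proof is as follows. Vertices are represented by costs that are rarely nonzero. Auxiliary elements sometimes fill all but one place in the hindsight optimum, so that two vertices compete for the last place. A third difference of $r$ turns this competition into an interaction between the two vertices. We choose the distributions so that only the interactions along edges survive. The use of rarely nonzero variables to expand an expectation is a familiar device (see, e.g., [11]).

### 3.1 Description of the Instances

If all third differences of $r$ vanished, then $r$ would agree with one polynomial of degree at most two on the dyadic rationals, and hence everywhere. So there are $t_0\ge0$ and $t_1>0$ with

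$$\Delta_{t_1}^3r(t_0)\ne0. \tag{2}$$

Fix an integer $T\ge t_0+3t_1$, and note that $r(T)>0$. The reduction uses no information about $r$ other than $T$.

We reduce from MAX CUT in simple graphs [5]. Take a graph with $k$ vertices and $q\ge1$ edges, add $k$ isolated vertices, and call the resulting vertex set $V$. The task is to maximize $\operatorname{cut}(S)$ over the $k$-subsets $S$ of $V$. We assume that $k$ is large. Implied constants depend only on $r$.

Let $w$ be the power of two with $k^{23}\le w<2k^{23}$, and put

$$L=36q=O(k^2),\qquad h=\frac1{k^2w},\qquad \varepsilon=w^{-4},\qquad H=\frac{T+1}{h}.$$

All costs will be integer multiples of $h$, and we measure them in this unit. Accordingly, put $f(x)=r(hx^+)$. An instance has two parameters, $\sigma\in\{-1,1\}$ and $a\in\{*,0,1,\dots,T/h\}$.

**Vertex elements.** Let $b(l)=(-1)^l\binom8l$ for $l=0,\dots,8$. Summation against $b$ is an eighth difference, so it annihilates polynomials of degree at most seven.

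Divide $\{1,\dots,L\}$ into $4q$ *cells* of nine consecutive integers, and give each edge four consecutive cells of its own. Define functions $\delta_i$, $i\in V$, as follows. On the four cells of an edge $ij$ with $i<j$,

$$\delta_i=(b,\ b,\ b,\ b),\qquad \delta_j=\sigma\,(b,\ -b,\ -b,\ b),$$

and the functions of all other vertices vanish. The second sign pattern is Prouhet's, and it annihilates affine functions of the position of the cell.

Let $\phi(x)=140(L+1-x)$. The cost $Y_i$ of vertex $i$ has distribution

$$\Pr(Y_i=x)=\Pr(Y_i=-x)=\varepsilon\,(\phi(x)+\delta_i(x)),\qquad x=1,\dots,L,$$

with the remaining mass, which is $1-O(k^4\varepsilon)$, at $0$. It is symmetric unimodal because $|\delta_i|\le70$.

**Auxiliary elements.** An auxiliary element of *depth* $d$ has cost uniformly distributed on the progression

$$\{-L-d,\quad H,\quad 2H+L+d\}.$$

It is called *low* when it takes the first value. We use $3k$ ordinary auxiliary elements. Each of the depths $1,2,4,\dots,w/2$ is given to $\lfloor\sqrt k\rfloor$ of them, and the rest have depth $0$. Unless $a=*$, we add one *special* auxiliary element of depth $a$.

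Let $M$ be the number of low elements, and put

$$m=(k-M)^+,\qquad A=L\min(M,k)+(\text{total depth of the low elements}).$$

Fewer than $k$ elements have positive depth. Hence a hindsight optimum takes $\min(M,k)$ low elements, including all low elements of positive depth, together with the $m$ cheapest vertices. For $S\subseteq V$ this gives

$$\rho_S=A+\sum_{i\in S}Y_i-(\text{sum of the $m$ smallest }Y_i). \tag{3}$$

The total depth of the ordinary elements is at most $\sqrt k\,w$. So $hA=o(1)$ unless the special element is low, and $hA\le T+o(1)$ always.

### 3.2 Analysis of the Risk

**Lemma 1** *If $S\subseteq V$, then $R(S)\le r(T)/2$. Otherwise $R(S)\ge 2r(T)/3$.*

**Proof:** Let $S\subseteq V$. By (3), $|\rho_S-A|\le2kL=o(1/h)$. The special element, if present, is low with probability $1/3$. Hence $R(S)\le r(T)/3+o(1)$.

If $S$ contains an auxiliary element, that element costs at least $H$ with probability $2/3$. Exchanging it for an unused vertex then saves at least $H-L\ge T/h$. ∎

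For $\ell=0,1,2$ and integer $x$, define

$$F_\ell(x)=\mathbb E\big[f(A+x)\,\mathbb I_{\{\min(m,2)=\ell\}}\big],\qquad \gamma=\Delta^3F_1(0).$$

The next two lemmas show that these functions are smooth, however irregular $r$ may be, and that they retain a trace of (2).

**Lemma 2** *For $j\le8$ and $|x|\le3L$, we have $\Delta^jF_\ell(x)=O(w^{-j})$.*

**Proof:** Pair each ordinary element of positive depth with its own ordinary element of depth $0$. Call a pair *split* if exactly one member is low, which has probability $4/9$. Condition on the number of low members of each pair and on the costs of the unpaired auxiliary elements. This determines $M$. A split pair of depth $2^u$ adds depth $0$ or $2^u$ with equal probabilities, independently of the other pairs.

Except with probability $e^{-\Omega(\sqrt k)}=O(w^{-8})$, there are at least eight split pairs of every depth. By binary expansion, $A$ is then conditionally the sum of eight independent uniform variables on $\{0,\dots,w-1\}$ and an independent remainder. For such a uniform variable $U$ and any function $g$,

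$$\mathbb E\,\Delta g(x+U)=\frac{g(x+w)-g(x)}{w}.$$

Apply this identity $j$ times. The claim follows because all values of $f$ involved, including those on the exceptional event, lie in $[0,r(T+1)]$. ∎

**Lemma 3** *For some value of the parameter $a$, we have $|\gamma|=\Omega(k^{-7}w^{-3})$.*

**Proof:** Let $M'$ and $D'$ be the number and the total depth of the ordinary low elements. Put

$$\Phi_j(x)=\mathbb E\big[f(L(k-1)+D'+x)\,\mathbb I_{\{M'=j\}}\big].$$

Write $\gamma(a)$ to show the dependence on $a$. Then $\gamma(*)=\Delta^3\Phi_{k-1}(0)$, and for $a\ne*$,

$$3\gamma(a)-2\gamma(*)=\Delta^3\Phi_{k-2}(a). \tag{4}$$

Let $a_0=\lfloor t_0/h\rfloor$ and $N=\lfloor t_1/h\rfloor$. Since $h(L(k-1)+D')=o(1)$ uniformly, continuity of $r$ gives

$$\sum_{0\le i_1,i_2,i_3<N}\Delta^3\Phi_{k-2}(a_0+i_1+i_2+i_3)=\Delta_N^3\Phi_{k-2}(a_0)=\Pr(M'=k-2)\big(\Delta^3_{t_1}r(t_0)+o(1)\big).$$

The variable $M'$ is binomial with parameters $3k$ and $1/3$, so the probability is $\Theta(k^{-1/2})$. By (2), one of the $N^3$ summands has absolute value $\Omega(k^{-1/2}h^3)$. Its argument $a$ lies in $[0,T/h]$. By (4), either $\gamma(a)$ or $\gamma(*)$ is as large as claimed. ∎

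**Lemma 4** *There is an absolute constant $c_0>0$ such that, for all feasible $S\subseteq V$,*

$$R(S)=R_0+c_0\,\sigma\gamma\,\varepsilon^2\operatorname{cut}(S)+O(k^{15}w^{-12}),$$

*where $R_0$ does not depend on $S$.*

**Proof:** Write the probability mass function of $Y_i$ as $\mathbb I_{\{0\}}+\varepsilon\kappa_i$, with $\kappa_i=\kappa+\beta_i$. Here $\kappa(y)=\phi(|y|)$ and $\beta_i(y)=\delta_i(|y|)$ for $1\le|y|\le L$. Further, $\beta_i(0)=0$, and $\kappa(0)$ is chosen so that $\kappa$ sums to zero. Note that

$$\sum_i\|\kappa_i\|_1=O(k^5),\qquad\sum_i\|\beta_i\|_1=O(k^2). \tag{5}$$

Let $s_i=\mathbb I_{\{i\in S\}}$. Suppose that $Y_i=y$, $Y_j=y'$, and all other vertex costs are $0$. By (3), the conditional expected regret is $g_{s_i,s_j}(y,y')$, where

$$g_{s,s'}(y,y')=F_0(sy+s'y')+F_1\big(sy+s'y'+\max(y^-,y'^-)\big)+F_2\big(sy+s'y'+y^-+y'^-\big).$$

All three arguments lie in $[-2L,2L]$.

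Now expand the joint distribution of the $Y_i$ in powers of $\varepsilon$. Since the regret is at most $r(T+1)$, (5) gives

$$\begin{aligned}R(S)={}&\mathbb E f(A)+\varepsilon\sum_i\sum_y\kappa_i(y)\,g_{s_i,0}(y,0)\\&+\varepsilon^2\sum_{i<j}\sum_{y,y'}\kappa_i(y)\kappa_j(y')\,g_{s_i,s_j}(y,y')+O(k^{15}\varepsilon^3).\end{aligned}$$

Substitute $\kappa_i=\kappa+\beta_i$. By symmetry, the total of the terms containing no $\beta$ depends on $S$ only through $|S|=k$. We treat the other terms in turn.

*First order terms.* For either sign, $g_{s,0}(\pm x,0)$ with $x\ge1$ is a sum of three terms of the form $F_\ell(0)$, $F_\ell(x)$ or $F_\ell(-x)$. Summation over a cell takes their eighth differences. By Lemma 2, the total contribution is $O(k^2\varepsilon w^{-8})=O(k^2w^{-12})$.

*Passage to cubics.* In the second order terms containing a $\beta$, replace $F_\ell$ by the polynomial $P_\ell$ of degree at most three that agrees with it at $0,1,2,3$. By Lemma 2, $\Delta^4(F_\ell-P_\ell)=O(w^{-4})$. Summing four times gives $F_\ell-P_\ell=O(L^4w^{-4})$ on $[-2L,2L]$. By (5), the total error is

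$$O(\varepsilon^2k^7L^4w^{-4})=O(k^{15}w^{-12}).$$

Once the signs of $y$ and $y'$ are fixed, each term of $g_{s,s'}$ is now a polynomial of degree at most three, with one exception. When $y=-x$ and $y'=-x'$ are both negative, the middle term is

$$Q(x,x')=P_1\big(\max(x,x')-sx-s'x'\big).$$

The polynomial terms are annihilated by $b$, so only $Q$ matters.

*Terms with one $\beta$.* Split the sum $\sum_{x'=1}^L\phi(x')Q(x,x')$ at $x'=x$. Both parts are polynomials in $x$ of degree at most five. They are annihilated by $b$, so these terms vanish.

*Terms with two $\beta$'s.* If $x$ and $x'$ range over different cells, then $Q$ is a polynomial of degree at most three and contributes nothing. A common cell occurs only when $ij$ is an edge. Put

$$u=(\tfrac12-s)x+(\tfrac12-s')x',\qquad v=\tfrac12(x-x').$$

The cubic coefficient of $P_1$ is $\gamma/6$, so

$$Q=P_1(u+|v|)=P_1(u)+\tfrac12P_1''(u)v^2+|v|\Big(P_1'(u)+\frac\gamma6v^2\Big).$$

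The first two terms are again annihilated. For the cell starting at $c$, write $x=c+l$ and $x'=c+l'$. Then $v$ does not depend on $c$, while $u$ is affine in $c$ with slope $1-s-s'$. Hence $\sum_{l,l'}b(l)b(l')Q(c+l,c+l')$ is a polynomial in $c$ of degree at most two. Its coefficient of $c^2$ is $\frac14\gamma B(1-s-s')^2$, where

$$B=\sum_{l,l'}b(l)b(l')\,|l-l'|=-2\sum_{t=0}^7\Big(\sum_{l\le t}b(l)\Big)^2<0.$$

The second equality uses $|l-l'|=\sum_t(\mathbb I_{\{l\le t\}}-\mathbb I_{\{l'\le t\}})^2$ and $\sum_lb(l)=0$.

The four cells of the edge carry the signs $\sigma,-\sigma,-\sigma,\sigma$. These remove the constant and linear terms in $c$, while

$$c^2-(c+9)^2-(c+18)^2+(c+27)^2=324.$$

The edge therefore contributes $81B\sigma\gamma\varepsilon^2(1-s_i-s_j)^2$. The last factor is $0$ if the edge is cut and $1$ otherwise. Summing over the edges proves the lemma with $c_0=81|B|$. ∎

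**Proof of Theorem 2:** Suppose that an algorithm achieves the stated factor. Run it on the $2(T/h+2)$ instances given by all choices of $\sigma$ and $a$. Among the outputs contained in $V$, return one with the largest cut. The number of instances and all their data are polynomially bounded in $k$.

Consider the instance with $a$ as in Lemma 3 and $\sigma\gamma<0$. Such a $\sigma$ exists because $\gamma$ does not depend on $\sigma$. By Lemma 1, the output $S$ lies in $V$. Let $S'$ be a $k$-subset of $V$ with maximum cut. Since $n\ge5k$, we have $n^{-300}\le w^{-12}$, and so $R(S)\le R(S')+O(w^{-12})$. Lemmas 3 and 4 now give

$$\operatorname{cut}(S')-\operatorname{cut}(S)=O\Big(\frac{k^{15}w^{-12}}{k^{-7}w^{-11}}\Big)=O(1/k).$$

The left side is an integer, so $S$ is a maximum cut for large $k$. ∎

## 4 Special Case: Quadratic Regret

The regret functions not covered by Theorem 2 are $r(t)=\alpha t+\beta t^2$ with $\alpha,\beta\ge0$. Theorem 1 handles $\beta=0$.

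**Theorem 3** *Let $r(t)=\alpha t+\beta t^2$ with rational $\alpha\ge0$ and $\beta>0$. Then the following hold for balanced SDOPs.*

*(i) There is an FPTAS.*

*(ii) Finding a least risk solution is NP-hard, even for symmetric unimodal costs with three values each.*

**Proof:** (i) We have $R(S)=\alpha\,a(S)+\beta\,a(S)^2+\beta\,v(S)$, where by independence

$$\begin{aligned}a(S)&=\mathbb E\rho_S=\sum_{e\in S}\mu_e-\mathbb EZ^*,\\ v(S)&=\operatorname{Var}\rho_S=\operatorname{Var}Z^*+\sum_{e\in S}\big(\operatorname{Var}X_e-2\operatorname{Cov}(X_e,Z^*)\big).\end{aligned}$$

These coefficients can be computed in polynomial time. To see this, let $x_1<x_2<\cdots$ be all the support points, and let $N_j$ count the costs that are at most $x_j$. Then

$$Z^*=kx_1+\sum_j(x_{j+1}-x_j)(k-N_j)^+.$$

The distributions of $(N_j,N_{j'})$ and $(X_e,N_j)$ are obtained by adding one element at a time.

Both $a$ and $v$ are nonnegative on feasible solutions. By (1), each is therefore a nonnegative constant plus one nonnegative term per element, which depends only on whether that element is chosen.

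We can now use the standard rounding for two criteria (see, e.g., [15]). Let $\epsilon\le1$. Divide $(0,\infty)$ into geometric intervals of ratio $1+\epsilon/(4n)$, and treat $\{0\}$ as a further interval. Process the elements in order. After each step, keep one partial solution for each number of chosen elements and each pair of intervals containing its two partial sums. Polynomially many partial solutions are kept.

By induction on the steps, some final solution has $a(S)\le e^{\epsilon/4}a(S^*)$ and $v(S)\le e^{\epsilon/4}v(S^*)$. Its risk is at most $e^{\epsilon/2}R(S^*)\le(1+\epsilon)R(S^*)$.

(ii) Given positive integers $\mu_1,\dots,\mu_{2k}$ with sum $2Q$, it is NP-hard to decide whether $k$ of them have sum $Q$ [5]. After scaling, we may assume that $Q$ and all $\mu_i$ are multiples of an integer $g\ge1+\alpha/\beta$. Put

$$L=13kQ,\qquad \lambda=2(kL+Q),\qquad H=2L+6kL.$$

Let $X_i$ be symmetric on $\{\mu_i-L,\mu_i,\mu_i+L\}$ with variance $L^2/2-\lambda\mu_i$. This number lies in $(0,L^2/2)$, so the distribution exists and is unimodal.

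Add auxiliary elements with costs uniform on $\{-L,H,2H+L\}$. We have $Z^*=-kL$ whenever at least $k$ of them take the value $-L$. With $O(k+\log L)$ auxiliary elements, this fails with probability less than $\beta/(2r(3kL))$.

Suppose that $S$ contains no auxiliary element. Then $0\le\rho_S\le z(S)+kL\le3kL$, so $R(S)$ differs by less than $\beta/2$ from

$$\mathbb E\,r(z(S)+kL)=\text{constant}+\alpha d+\beta d^2,\qquad d=\sum_{i\in S}\mu_i-Q.$$

If $d\ne0$, then $|d|\ge g$ and $\alpha d+\beta d^2\ge\beta$.

By the exchange used in Lemma 1, a solution containing an auxiliary element has risk at least $\frac23r(6kL)>r(3kL)$. Hence a least risk solution contains no auxiliary element, and it has $d=0$ whenever this is possible. ∎

## 5 An Approximation Scheme for Convex Regret

We now show that the factor in Theorem 2 cannot in general be replaced by a constant greater than one.

**Theorem 4** *Let $r$ be a convex regret function such that, for some $p\ge1$,*

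$$r(\lambda t)\le\lambda^pr(t)\qquad\text{for all }\lambda\ge1,\ t\ge0. \tag{6}$$

*Suppose that $r(t)$ can be computed for rational $t$ to $b$ significant bits in time polynomial in $b$ and the length of $t$. Then balanced SDOPs have a PTAS under $r$.*

**Remark 3** For convex $r$, condition (6) is equivalent to the doubling condition $r(2t)=O(r(t))$, uniformly in $t$. The costs need not be symmetric or unimodal.

**Remark 4** Treating large values separately, approximating by sums of exponentials and enumerating rounded linear statistics are ideas of Li and Deshpande [9]; see also [10]. To handle the dependence on $Z^*$, we add a low rank argument in the spirit of [3, 4].

We may assume $r\not\equiv0$, so that $r$ is strictly increasing. Extend $r$ to an even function. Below, $C$ denotes constants depending only on $p$. From (6),

$$r(x_1+\dots+x_N)\le N^p\sum_ir(x_i),\qquad |r(x+y)-r(x)|\le\eta\,r(x)+C\eta^{-p}r(y) \tag{7}$$

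for $0<\eta\le1$. For the second inequality, distinguish whether or not $|y|$ is below a small constant multiple of $\eta|x|$. Irrational quantities are computed to polynomially many bits, which suffices for all tolerances below.

**Lemma 5** *Given $S$ and $0<\eta\le1$, there is a function $\rho$ of the costs with $\rho_S\le\rho\le(1+\eta)\rho_S$ whose distribution can be computed in time polynomial in the input length and $1/\eta$. The same holds conditionally on the values of any chosen costs.*

**Proof:** Write $\rho_S$ as in (1). Add the terms in order, rounding each positive partial sum up to a power of $1+\eta/(2n)$, and call the result $\rho$.

Rank the elements by cost, breaking ties by index. Enumerate the element of rank $k$ and its cost $t$. Each term of (1) then depends on one cost only. Processing the other elements one at a time, compute the joint distribution of the rounded sum and the number of elements ranked earlier. Keep the outcomes where that number is $k-1$. ∎

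In particular, risks can be evaluated to any fixed relative accuracy. The main task is an *improvement step*: given $S_0$ of positive risk and a small fixed $\epsilon>0$, find $S$ with

$$R(S)\le R(S^*)+O(\epsilon)R(S_0). \tag{8}$$

Divide the costs by a rational $\tau$, found by binary search, and replace $r(t)$ by $r(\tau t)/r(\tau)$. We may thus assume that $r(1)=1$ and $\frac12\le R(S_0)\le1$. Then $r(t)\le1+|t|^p$ for all $t$, and $r(t)\ge|t|$ for $|t|\ge1$.

Let $\rho$ be given by Lemma 5 for $S_0$, and put $\tilde R(S)=\mathbb E\,r(\rho+z(S)-z(S_0))$. By (7), a sufficiently small constant $\eta$ in that lemma ensures

$$\mathbb E\,r(\rho)\le2,\qquad|\tilde R(S)-R(S)|\le\epsilon\,(R(S)+1)\quad\text{for all }S. \tag{9}$$

Put $\xi_e=X_e-\mu_e$ for $e\notin S_0$, and $\xi_e=\mu_e-X_e$ for $e\in S_0$. For a solution $S$, let $I=S\triangle S_0$ and $m_S=\mathbb E[z(S)-z(S_0)]$. Then $z(S)-z(S_0)=m_S+\sum_{e\in I}\xi_e$. Finally, let

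$$\omega_e=\mathbb E\big[\xi_e^2\,\mathbb I_{\{|\xi_e|\le1\}}+r(\xi_e)\,\mathbb I_{\{|\xi_e|>1\}}\big].$$

**Lemma 6** *There is a constant $B=B(p)$ such that $|m_S|\le B-1$ and $\sum_{e\in I}\omega_e\le B-1$ for $S=S^*$.*

**Proof:** Since $|z(S^*)-z(S_0)|\le\max(\rho_{S^*},\rho_{S_0})$, we have $\mathbb E\,r(z(S^*)-z(S_0))\le2$. Jensen's inequality gives $|m_{S^*}|\le2$, and so $\mathbb E\,r(\sum_I\xi_e)\le C$.

Let $Q=(\sum_I\xi_e^2)^{1/2}$, and let $s_e$ be independent uniform signs. The symmetrization and Khinchine inequalities (see [8]) give

$$\mathbb E\,r\Big(\sum_I s_e\xi_e\Big)\le\mathbb E\,r\Big(2\sum_I\xi_e\Big),\qquad \mathbb E_s\Big|\sum_Is_e\xi_e\Big|\ge Q/\sqrt3.$$

By Jensen's inequality, $\mathbb E\,r(Q)\le C$. Hence $\Pr(Q\le c)\ge\frac12$ for some $c=c(p)\ge1$. Independence now yields

$$\tfrac12e^{-c^2}\le\mathbb E\,e^{-Q^2}\le\exp\Big(-\tfrac12\sum_I\mathbb E\min(\xi_e^2,1)\Big).$$

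Considering the events that exactly one $|\xi_e|$ exceeds $c$, we also get

$$\mathbb E\,r(Q)\ge\tfrac12\sum_I\mathbb E\big[r(\xi_e)\mathbb I_{\{|\xi_e|>c\}}\big].$$

These two estimates, with $r(x)\le c^p$ for $1<|x|\le c$, bound $\sum_I\omega_e$. ∎

Call $S$ *tame* if $|m_S|\le B$ and $\sum_I\omega_e\le B$. From now on, only elements with $\omega_e\le B$ are allowed in $I$. For $M\ge1$, put

$$\xi_e'=\xi_e\mathbb I_{\{|\xi_e|\le M\}},\quad \xi_e''=\xi_e-\xi_e',\quad Y_S=m_S+\sum_I\xi_e',\quad \ell_e=\mathbb E[r(\rho+\xi_e'')-r(\rho)].$$

**Lemma 7** *There is $M=M(p,\epsilon)$ such that every tame $S$ satisfies*

$$\Big|\tilde R(S)-\mathbb E\,r(\rho+Y_S)-\sum_I\ell_e\Big|\le\epsilon.$$

**Proof:** Write $Y=Y_S$, $W=\sum_I\xi_e''$ and $J=\sum_Ir(\xi_e'')$. Let $N$ count the nonzero terms of $W$. Then $\mathbb EJ\le B$, $\mathbb EN\le B/M$, and $\mathbb E2^{pN}\le\exp(2^pB/M)$. Treating each term of $J$ separately, and using independence and $1+N\le2^N$, we get

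$$\mathbb E[N^pJ]\le B\,\mathbb E2^{pN}\le C,\qquad \mathbb E[N^pJ\,\mathbb I_{\{N\ge2\}}]\le2B(\mathbb E2^{pN}-1)\le C/M. \tag{10}$$

Next, split each $\xi_e'$ according to whether $|\xi_e|\le1$. The sum of the small parts has terms in $[-1,1]$, and its mean and variance are at most $B$ in absolute value. Its $p$-th absolute moment is therefore bounded, by Bernstein's inequality. The sum of the other parts is controlled by (7) and the first estimate in (10) at level $M=1$. Thus $\mathbb E\,r(Y)\le C$, and the same holds with any one $\xi'_e$ omitted. Consequently,

$$\mathbb E[r(Y)\mathbb I_{\{N\ge1\}}]\le\sum_I\Pr(\xi_e''\ne0)\,\mathbb E\,r(Y-\xi_e')\le C/M.$$

The difference in the lemma is the expectation of

$$\big[r(\rho+W+Y)-r(\rho+W)\big]-\big[r(\rho+Y)-r(\rho)\big]+\Big[r(\rho+W)-r(\rho)-\sum_I\big(r(\rho+\xi_e'')-r(\rho)\big)\Big].$$

The first two brackets cancel when $N=0$, and the third vanishes when $N\le1$. Apply (7), using $\eta/N$ in place of $\eta$ for the terms of the last sum. The absolute value of the expression is at most

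$$C\eta\,\big(r(\rho)+N^pJ\big)+C\eta^{-p}\big(r(Y)\mathbb I_{\{N\ge1\}}+N^pJ\,\mathbb I_{\{N\ge2\}}\big).$$

This has expectation at most $C\eta+C\eta^{-p}/M$. Choose $\eta$ small and then $M$ large. ∎

Fix this $M$, and let $C_M$ denote constants depending on $p$ and $M$. For $|t|\le2$, put $\varphi_e=\mathbb E\,e^{t\xi_e'}$ and $\sigma_e^2=\operatorname{Var}(e^{t\xi_e'}/\varphi_e)$. We have $|\xi_e'|\le M$, $|\mathbb E\xi_e'|\le\omega_e$ and $\mathbb E\xi_e'^2\le M\omega_e$. Hence

$$|\log\varphi_e|+\sigma_e^2\le C_M\,\omega_e,\qquad \mathbb E\,e^{2|Y_S|}\le C_M\quad\text{for tame }S. \tag{11}$$

**Lemma 8** *For $0<\eta\le1$ there are finitely many rationals $t_j\in[-1,1]$ and a finite list of rational vectors, both depending only on $p$ and $\eta$, with the following property. Given a rational $x\ge0$, one can find in polynomial time a vector $(g_j(x))_j$ in the list with*

$$\Big|r(x+y)-r(x)-\sum_jg_j(x)e^{t_jy}\Big|\le\eta\,\big(r(x)+e^{2|y|}\big)\quad\text{for all real }y.$$

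**Proof:** If $x$ exceeds a suitable constant, the zero vector works, by (7) and the bounds $r(x)\ge x$ and $r(y)\le1+|y|^p$.

For the remaining $x$, consider the functions $y\mapsto(r(x+y)-r(x))e^{-2|y|}$, over all normalized convex $r$ satisfying (6). They are uniformly bounded and equicontinuous, and they vanish uniformly at infinity. So they form a relatively compact subset of $C_0(\mathbb R)$.

The functions $e^{ty-2|y|}$, with rational $|t|\le1$, span a dense subspace of $C_0(\mathbb R)$. Indeed, suppose that a finite signed measure $\nu$ annihilates them. Then $\int e^{ty-2|y|}d\nu(y)$ is analytic for $|\operatorname{Re}t|<2$ and must vanish identically. Its values on the imaginary axis give $\nu=0$.

Thus a finite list of rational combinations approximates every function in the compact set to within $\eta/4$. By equicontinuity and uniform decay, comparison on a fixed finite grid of values of $y$ identifies a member that is within $\eta$. ∎

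By (9) and (11), a suitable constant $\eta$ gives, for all tame $S$,

$$\Big|\mathbb E\,r(\rho+Y_S)-\mathbb E\,r(\rho)-\sum_j\mathbb E\big[g_j(\rho)e^{t_jY_S}\big]\Big|\le\epsilon. \tag{12}$$

**Lemma 9** *Fix $j$ and a constant $\eta>0$. One can compute in polynomial time a constant number of vectors $(a_e)$, with entries bounded by a constant, such that the following holds for some constant $\zeta>0$. If two tame solutions agree to within $\zeta$ in $m_S$ and in all the sums $\sum_Ia_e$, then they agree to within $\eta$ in $\mathbb E[g_j(\rho)e^{t_jY_S}]$. All constants depend only on $p$, $\epsilon$ and $\eta$.*

**Proof:** Write $t=t_j$ and $g=g_j(\rho)$. After division by a constant, we may assume $|g|\le1$. Write $e^{t\xi_e'}=\varphi_e(1+\sigma_e\chi_e)$, where $\chi_e$ has mean $0$ and variance $1$, or $\chi_e=0$ if $\sigma_e=0$.

For $A\subseteq G$, put $\hat g(A)=\mathbb E[g\prod_{e\in A}\chi_e]$. The nonzero products are orthonormal, so $\sum_A\hat g(A)^2\le1$. With $x_e=\sigma_e\mathbb I_{\{e\in I\}}$ and $x^A=\prod_{e\in A}x_e$,

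$$\mathbb E[g\,e^{tY_S}]=\exp\Big(tm_S+\sum_I\log\varphi_e\Big)\sum_A\hat g(A)x^A. \tag{13}$$

For tame $S$, (11) shows that the first factor is bounded and that $\|x\|_2^2\le K$ for a constant $K$. On this ball, $\sum_{|A|=i}(x^A)^2\le K^i/i!$. By the Cauchy–Schwarz inequality, the last sum in (13) is at most $e^{K/2}$ in absolute value. For the same reason, its terms with $|A|>d$ have an arbitrarily small total when $d$ is a large constant.

Let $P(x)$ be the sum of the terms with $|A|\le d$. Its coefficients can be computed by Lemma 5. Its gradient is $\sum_{|A|<d}x^Ab_A$, where $b_A(e)=\hat g(A\cup\{e\})$ for $e\notin A$, and $b_A(e)=0$ otherwise.

The positive semidefinite matrix $\Sigma=\sum_{|A|<d}b_Ab_A^{\mathsf T}$ has trace at most $d$. For $\theta>0$, let $v$ range over those vectors of an orthonormal eigenbasis whose eigenvalue exceeds $\theta$. There are at most $d/\theta$ of them. For $x,x'$ in the ball, the mean value theorem and the Cauchy–Schwarz inequality give

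$$|P(x)-P(x')|^2\le e^K(x-x')^{\mathsf T}\Sigma(x-x')\le e^K\Big(4K\theta+d\sum_v\langle v,x-x'\rangle^2\Big).$$

Now $\langle v,x\rangle=\sum_Iv_e\sigma_e$. So the vectors $(\log\varphi_e)$ and $(v_e\sigma_e)$ have the required property, if we choose first $d$, then $\theta$, and then $\zeta$. ∎

**Proof of Theorem 4:** Apply Lemma 9 to each term in (12), with errors totalling at most $\epsilon$. Take a common $\zeta\le\epsilon$. Associate with $S$ the following statistics, whose number is constant:

- the sums $\sum_I\omega_e$ and $\sum_I\ell_e$;
- all the sums $\sum_Ia_e$ from Lemma 9;
- the expression (1) for $x_e=\mu_e$, which differs from $m_S$ by a number independent of $S$.

Each statistic has one term per element, determined by whether that element is chosen. For $S^*$, the last statistic is at most $\mathbb E\rho_{S^*}\le1$, by Jensen's inequality. We may therefore forbid every choice whose term in that statistic exceeds $1$. Since $|\ell_e|\le2+C\omega_e$ by (7), all remaining terms are bounded by a constant.

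Round each term down to a multiple of $\zeta/n$. The vector of rounded statistics then takes polynomially many values. Dynamic programming over the elements, recording this vector and the number of chosen elements, finds one feasible solution for every attainable value.

Let $S$ be the solution found for the value of $S^*$. Its statistics are within $\zeta$ of those of $S^*$, so it is tame by Lemma 6. Lemmas 7 and 9, with (12), give $\tilde R(S)\le\tilde R(S^*)+O(\epsilon)$. By (9), $R(S)\le R(S^*)+O(\epsilon)$. Evaluating all the solutions found by Lemma 5 and taking the best achieves (8).

Finally, start from any solution and repeat the improvement step, stopping if the risk becomes zero. By (6), the ratio of two positive risks is at most exponential in a polynomial of the input length. For small $\epsilon$, polynomially many applications of (8) therefore give risk at most $(1+O(\epsilon))R(S^*)$. This includes the case $R(S^*)=0$. ∎

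## 6 Summary and Concluding Remarks

We have determined how far the tractability of linear regret extends for balanced SDOPs with independent, finitely supported costs. Unless P = NP, exact solution in polynomial time is possible only for linear regret, and an FPTAS is possible only for polynomials of degree at most two. Both lower bounds hold for symmetric unimodal lattice distributions. Quadratic regret with rational coefficients does admit an FPTAS, and efficiently computable convex doubling regret functions admit a PTAS.

Two questions remain open. Theorem 2 applies to exponential regret but Theorem 4 does not, and we do not know whether a PTAS exists in that case. Also, the supports of the vertex costs in Section 3 grow with the graph. We do not know whether Theorem 2 remains true when every cost takes a bounded number of values.
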